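# On the Stability of Target Networks in On-Policy Linear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target networks are added to temporal-difference learning to prevent divergence. We determine when they cause it. We study SARSA with linear features of norm at most one, discount factor $\gamma$, and a small step size $\alpha$. If the target is copied every $K$ steps, the exact stability threshold for $\alpha K$ is $2\sqrt{1-\gamma^2}/\gamma$. If the target is averaged at rate $\tau$, the exact threshold for $\alpha/\tau$ is $1/\gamma$ when $\gamma\le1/\sqrt2$ and $2\sqrt{1-\gamma^2}$ otherwise. Below the threshold, the unprojected iterates are bounded on every trajectory of every finite Markov decision process, under any policy. Above it, $\varepsilon$-greedy learning diverges on a fixed process with zero rewards and at most five weights, however small the step size.

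## I. Introduction

Temporal-difference (TD) methods fit a value function to targets computed from their own predictions. A target network computes these targets from a second, lagging weight vector. That vector is either copied periodically from the online weights [1] or moved slowly toward them [2]. The device is also used on-policy and without replay, as in asynchronous one-step SARSA [3].

Target networks are generally expected to reduce divergence [4], and divergence with linear features is usually attributed to off-policy data [5]. Together these views suggest that on-policy linear learning with a target network is safe. For a fixed policy, convergence is indeed known [6]. In control, however, the policy follows the online weights, so the data distribution changes while the target is out of date. Convergence is then too much to ask, because SARSA can oscillate even without a target network [14], [15]. The basic question is whether the weights stay bounded, and for which lags. To our knowledge, this question has been open.

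We answer it in terms of the *lag* $h$, which is $\alpha K$ for periodic (hard) updates and $\alpha/\tau$ for averaged (soft) updates. With $\nu=\sqrt{1-\gamma^2}$, the critical lags are

$$
h^\star_{\rm hard}=\frac{2\nu}{\gamma},\qquad 
h^\star_{\rm soft}=\begin{cases}1/\gamma,&\gamma\le1/\sqrt2,\\ 2\nu,&\gamma\ge1/\sqrt2.\end{cases}\tag{1}
$$

The paper makes three contributions.

- **[A stability criterion without exploration]** We turn a one-step drift inequality into a uniform bound, even when some directions are visited arbitrarily rarely.
- **[Stability below the threshold]** For $h<h^\star$, we bound the iterates along every trajectory. No projection, regularization, mixing or continuity of the policy is needed.
- **[Divergence above the threshold]** For every $h>h^\star$ and $\varepsilon<1$, we construct a process on which $\varepsilon$-greedy SARSA diverges. The construction also applies to Q-learning with a target network.

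### A. Related Work

**Target networks.** Lee and He [6] prove convergence of averaged and periodic variants of TD for a fixed policy. Guarantees for Q-learning have been obtained by combining a target network with projections and regularization [7], or with truncation [8]. Conditions under which target networks stabilize policy evaluation appear in [9], [10], and switching-system analyses of linear Q-learning and its target updates appear in [12], [13]. The closest negative results are off-policy: a target network alone need not prevent divergence [8], and fitted iteration can diverge where TD converges [11]. Our examples are on-policy, and they meet our stability bound at the same constant.

**Linear control without a target network.** Gordon [14] shows that SARSA approaches a bounded region if the policy is frozen during each episode. Zhang et al. [15] allow per-step policy changes, but use a projection and Lipschitz policies. Meyn [16] and Liu et al. [17] bound linear Q-learning under softmax exploration with an adaptive temperature. These results do not allow a lagging target.

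**Stability under switching.** One-step bounds that hold for every admissible objective give stability radii for switching strongly convex losses [18], [19]. Without strong convexity, finiteness of the set of update directions gives boundedness for the perceptron and related dynamics [20], [22], and for products of affine projections [21]. Proposition 1 is a Lyapunov form of the classical induction over subspaces behind such results. Telescoping TD errors along an arbitrary trajectory goes back to Schapire and Warmuth [23]. Pairing a Lyapunov function with a worst-case switching law is the variational approach surveyed in [24].

## II. Problem Formulation

**Notation:** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $P_V=I-\Pi_V$. We abbreviate $V+\operatorname{span}\{\phi\}$ to $V+\phi$. When convenient, we identify $\mathbb R^2$ with $\mathbb C$.

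### A. On-Policy Control Setup

An agent follows a trajectory $(S_t,A_t,r_t)$ in a finite Markov decision process (MDP) with discount factor $\gamma\in(0,1)$. Each state-action pair has a feature vector in $\mathbb R^d$, and $\phi_t=\phi(S_t,A_t)$. Starting from $\theta_0=w_0$, SARSA updates its online weights $w_t$ and target weights $\theta_t$ by

$$
\begin{aligned}
w_{t+1}&=w_t+\alpha_t\big(r_t+\gamma\langle\phi_{t+1},\theta_t\rangle-\langle\phi_t,w_t\rangle\big)\phi_t,\\
\theta_{t+1}&=(1-\tau_t)\theta_t+\tau_tw_{t+1}.
\end{aligned}\tag{2}
$$

The policy may depend on the whole history. The $\varepsilon$-greedy policy draws $A_{t+1}$ uniformly with probability $\varepsilon$. Otherwise it maximizes $\langle\phi(S_{t+1},\cdot),w_t\rangle$, breaking ties arbitrarily.

### B. Target Update Rules

We measure time by accumulated step size, so that constant and decaying steps are treated together.

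- The **hard rule** with lag $h$ sets $\tau_t=1$ when the step sizes used since the last copy, including $\alpha_t$, sum to at least $h$. Otherwise $\tau_t=0$. Initialization counts as a copy.
- The **soft rule** with lag $h$ sets $\tau_t=\alpha_t/h$.

By *lag at most $h$* we mean that earlier copies are allowed in the hard rule, and that any $\tau_t\in[\alpha_t/h,1]$ is allowed in the soft rule. We write $h^\star$ for the corresponding value in (1).

### C. Technical Assumptions

**Assumption 1.** The features lie in a finite subset $\Phi$ of the unit ball, and $|r_t|\le\rho$ for some $\rho>0$.

**Assumption 2.** The step sizes are deterministic and *$\eta$-regular*: $0<\alpha_t\le\eta$, $(1-\eta)\alpha_t\le\alpha_{t+1}\le\alpha_t$, and $\sum_t\alpha_t=\infty$.

Small constant steps are $\eta$-regular. So are the steps $(t+t_0)^{-p}$ for $p\in(0,1]$ and large $t_0$. If the feature norms are bounded by $B$ instead of one, the results apply with $hB^2$ in place of $h$.

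### D. Stability of a Target Rule

**Definition 1.** A rule is *stable at lag $h$* if, for every finite MDP satisfying Assumption 1, there is $\eta>0$ such that $\sup_t\|w_t\|<\infty$ almost surely for all policies, all $w_0$, and all $\eta$-regular step sizes.

Our radius depends on one geometric quantity. A *flat* is a subspace spanned by a subset of $\Phi$. Let $\Delta(V)$ be the smallest volume of a parallelepiped spanned by a basis of $V$ taken from $\Phi$, with $\Delta(\{0\})=1$. Set $\Delta=\min_V\Delta(V)>0$.

## III. Main Results

### A. From Drift to Stability

A TD step dissipates energy only along the current feature, while the reward can add energy at every step. We overcome this by using a separate energy for each flat.

**Proposition 1.** *Let $\kappa,C>0$, $X_t\in\mathbb R^{d\times2}$, $\phi_t\in\Phi$, and $v_t\in\mathbb R^2$ with $\|v_t\|^2\le C$. Define*
$$E_t(V)=\|P_VX_t\|^2-\alpha_t(\phi_t^\top P_VX_tv_t)^2.$$
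*Suppose that $\alpha_t\le(24C+16C^2/\kappa)^{-1}$ and that, for all $t$ and all flats $V$,*
$$
E_{t+1}(V)\le E_t(V)-\kappa\alpha_t\|\phi_t^\top P_VX_t\|^2+C\alpha_t\mathbf 1[\phi_t\notin V]\big(\rho^2+\|\Pi_VX_t\|^2\big).\tag{3}
$$
*Then $\|X_t\|\le\sqrt2\|X_0\|+\rho A^d/\Delta$ for all $t$, where $A=2+2\sqrt{2C/\kappa}$.*

*Proof.* Put $R(V)=\rho A^{\dim V}/\Delta(V)\ge\rho$. For $\phi\in\Phi\setminus V$ we have $\Delta(V+\phi)\le\Delta(V)\|P_V\phi\|$, so
$$R(V+\phi)\ge A\,R(V)/\|P_V\phi\|\ge2R(V).\tag{4}$$
We show that
$$\mathcal L_t=\max_V\big\{E_t(V)+R(V)^2/2\big\}$$
is nonincreasing. Let $V$ attain $\mathcal L_{t+1}$, and write $X=X_t$ and $u=\|\phi_t^\top P_VX\|$.

(i) Suppose that $\|\Pi_VX\|\le R(V)$ and that $\|\Pi_{V+\phi}X\|>R(V+\phi)/2$ for every $\phi\in\Phi\setminus V$. If $\phi_t\notin V$, then (4) gives
$$u=\|P_V\phi_t\|\,\|(\Pi_{V+\phi_t}-\Pi_V)X\|\ge(A/2-1)R(V).$$
Hence $\kappa u^2\ge2CR(V)^2$, and (3) gives $E_{t+1}(V)\le E_t(V)$. If $\phi_t\in V$, this inequality is immediate from (3).

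(ii) Otherwise, let $W$ maximize $R(W)$ among the flats with $\|\Pi_WX\|\le R(W)/2$. The zero flat qualifies. Since (i) fails, either $R(V)<\|\Pi_VX\|$, or some $V+\phi$ qualifies and so $R(V)\le R(W)/2$. Put $J^2=\|\Pi_VX\|^2+R(W)^2$. In both cases,
$$
\|P_WX\|^2+\tfrac12R(W)^2-\|P_VX\|^2-\tfrac12R(V)^2\ge\|\Pi_VX\|^2+\tfrac14R(W)^2-\tfrac12R(V)^2\ge J^2/8.
$$
Also $\|(P_W-P_V)X\|\le\sqrt2J$, so
$$
(\phi_t^\top P_WXv_t)^2-(\phi_t^\top P_VXv_t)^2\le C(2\sqrt2uJ+2J^2)\le\kappa u^2+(2C+2C^2/\kappa)J^2.
$$
The last term of (3) is at most $C\alpha_tJ^2$. Combining these three bounds,
$$
E_t(W)+\tfrac12R(W)^2\ge\mathcal L_{t+1}+\big(\tfrac18-\alpha_t(3C+2C^2/\kappa)\big)J^2\ge\mathcal L_{t+1}.
$$

Thus $\mathcal L_{t+1}\le\mathcal L_t$ in both cases. Since $\alpha_tC\le1/2$,
$$\tfrac12\|X_t\|^2\le E_t(\{0\})\le\mathcal L_0\le\|X_0\|^2+\tfrac12(\rho A^d/\Delta)^2.\qquad\blacksquare$$

### B. Stability Below the Threshold

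**Theorem 2.** *Fix either rule and let $h<h^\star$. There are $\eta,A>0$, depending only on the rule, $\gamma$ and $h$, with the following property. Under Assumptions 1–2, if the lag is at most $h$, then for every sequence of features and rewards,*
$$\sup_t\max\{\|w_t\|,\|\theta_t\|\}\le\sqrt2\,\|w_0\|+\rho A^d/\Delta.$$

The proof is in Section VI-A. The bound is deterministic, so it covers greedy and history-dependent policies. The admissible step size does not depend on the dimension or on the MDP.

### C. Divergence Above the Threshold

**Theorem 3.** *Fix either rule, a lag $h>h^\star$, and $\varepsilon\in[0,1)$. There are a finite deterministic MDP with zero rewards and $d\le5$ satisfying Assumption 1, an initial point $w_0=\theta_0$, and constants $\eta,c_0,C>0$ with the following property. For all $\eta$-regular step sizes, $\varepsilon$-greedy SARSA satisfies*
$$\|w_t\|\ge c_0\exp\Big(c_0\sum_{k<t}\alpha_k\Big)\quad\text{for all }t.$$
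*This holds surely if $\varepsilon=0$, and with probability at least $1-C\sum_t\alpha_t^2$ if $\varepsilon>0$. The same is true for Q-learning, in which $\langle\phi_{t+1},\theta_t\rangle$ is replaced by $\max_a\langle\phi(S_{t+1},a),\theta_t\rangle$.*

The proof is in Section VI-B. With $\alpha_t=1/(t+t_0)$ and $t_0$ large, the probability is arbitrarily close to one. Therefore **each rule is stable at every lag below $h^\star$ and unstable at every lag above it.**

In these examples the true value function is zero, so it is exactly representable. The MDP is fixed before the step sizes are chosen. The target network is the cause of the divergence of SARSA, since Theorem 2 with $\tau_t\equiv1$ bounds the iterates on the same MDP.

## IV. Numerical Illustration

The table evaluates (1).

| $\gamma$ | 0.5 | 0.9 | 0.99 |
|---|---|---|---|
| critical $\alpha K$ | 3.464 | 0.969 | 0.285 |
| critical $\alpha/\tau$ | 2.000 | 0.872 | 0.282 |

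The mechanism can be followed by hand for the hard rule with $\gamma=0.6$, where $h^\star=8/3$. Take $h=3$ and use features almost perpendicular to $w$. For two units of time, alternate the sign of the feature, which turns $w$ away from the frozen target. For the last unit, repeat the feature, so that the target pulls $w$ back along a direction that increases its norm. In (10) below, the two phases contribute $-1/2$ and $9/13$ to the normalized change in $\log\|w\|$. Each period therefore gains $5/26$.

## V. Conclusions

We found the exact worst-case lag up to which hard and soft target networks keep on-policy linear control stable. For both rules it is asymptotic to $\sqrt{8(1-\gamma)}$ as $\gamma\to1$. We have not decided the boundary case $h=h^\star$ or optimized the radius. For Q-learning we proved only the divergence statement.

## References

[1] V. Mnih et al., "Human-level control through deep reinforcement learning," *Nature*, 2015.

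[2] T. Lillicrap et al., "Continuous control with deep reinforcement learning," *ICLR*, 2016.

[3] V. Mnih et al., "Asynchronous methods for deep reinforcement learning," *ICML*, 2016.

[4] H. van Hasselt et al., "Deep reinforcement learning and the deadly triad," arXiv:1812.02648.

[5] R. Sutton and A. Barto, *Reinforcement Learning: An Introduction*, 2nd ed., 2018.

[6] D. Lee and N. He, "Target-based temporal-difference learning," *ICML*, 2019.

[7] S. Zhang, H. Yao and S. Whiteson, "Breaking the deadly triad with a target network," *ICML*, 2021.

[8] Z. Chen, J.-P. Clarke and S. T. Maguluri, "Target network and truncation overcome the deadly triad in Q-learning," *SIAM J. Math. Data Sci.*, 2023.

[9] M. Fellows, M. Smith and S. Whiteson, "Why target networks stabilise temporal difference methods," *ICML*, 2023.

[10] F. Che et al., "Target networks and over-parameterization stabilize off-policy bootstrapping with function approximation," *ICML*, 2024.

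[11] Z. Wu, A. Greenwald and R. Parr, "A unifying view of linear function approximation in off-policy RL through matrix splitting and preconditioning," 2025.

[12] D. Lee and H.-D. Lim, "A switching system theory of Q-learning with linear function approximation," arXiv:2605.11021.

[13] D. Lee, "Geometrically averaged hard target updates for linear Q-learning," arXiv:2606.10835.

[14] G. Gordon, "Reinforcement learning with function approximation converges to a region," *NIPS 13*, 2001.

[15] S. Zhang, R. Tachet des Combes and R. Laroche, "On the convergence of SARSA with linear function approximation," *ICML*, 2023.

[16] S. Meyn, "The projected Bellman equation in reinforcement learning," *IEEE Trans. Automat. Control*, 2024.

[17] X. Liu, Z. Xie and S. Zhang, "Linear Q-learning does not diverge in $L^2$: Convergence rates to a bounded set," *ICML*, 2025.

[18] J. Hendrickx and M. Rabbat, "Stability of decentralized gradient descent in open multi-agent systems," *CDC*, 2020.

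[19] Y. Sun, H. Fernando, T. Chen and S. Shahrampour, "On the stability analysis of open federated learning systems," arXiv:2209.12307.

[20] H. Block and S. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. AMS*, 1970.

[21] R. Meshulam, "On products of contractions," *Discrete Math.*, 1996.

[22] T. Harks, "Polyhedral invariance and quantitative bounds for robust greedy dynamics," arXiv:2609.18342.

[23] R. Schapire and M. Warmuth, "On the worst-case analysis of temporal-difference learning algorithms," *Machine Learning*, 1996.

[24] M. Margaliot, "Stability analysis of switched systems using variational principles: An introduction," *Automatica*, 2006.

## VI. Omitted Proofs

### A. Proof of Theorem 2

Both thresholds come from one scalar inequality. Let $q_0=(1-\nu)/\nu$. For $q\ge0$, set $m=+1$ if $q\le q_0$ and $m=-1$ otherwise. Define
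$$
k=1-\gamma m,\quad B=(1+q)k,\quad H(q)=\frac{(B-1)^2}{4k},\quad \ell(q)=\frac{|B-1|}{B+1},\quad c(q)=\frac{\gamma\ell(q)}2 .
$$
We have $B<1$ on the first branch and $B>1$ on the second. At $q_0$, both branches give $H=(1-\nu)/(2\nu^2)$ and $\ell=(1-\nu)/\gamma$. Thus $H$ and $c$ are positive and locally Lipschitz. The function $\ell<1$ decreases on $[0,q_0]$ and then increases to $1$.

**Lemma 4.** *For all $q\ge0$ and all real $x,x',y$,*
$$\big(x+(1+q)y\big)(\gamma x'-x-y)\le H(q)y^2+c(q)(x'^2-x^2).\tag{5}$$
*Moreover, $\int_0^\infty\frac{dq}{2H(q)}=h^\star_{\rm hard}$, and $q/H(q)=h^\star_{\rm soft}$ for some $q>0$.*

*Proof.* Put $p=x+(1+q)y$. Since $\gamma px'\le cx'^2+\gamma p^2/(2\ell)$, it suffices to show that $\Psi(x)\le Hy^2$, where
$$
\Psi(x)=cx^2+\frac{\gamma p^2}{2\ell}-p(x+y)=\frac{\gamma}{2\ell}(p-m\ell x)^2-p(kx+y).
$$
At $x=-(B+1)y/(2k)$ the square vanishes, and $-p(kx+y)$ is stationary with value $Hy^2$. The coefficient of $x^2$ in $\Psi$ is $\frac\gamma2(\ell+1/\ell)-1$. It is nonpositive because $(1-\nu)/\gamma\le\ell\le1$. Hence the stationary point is a maximum, which proves (5).

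On each branch, $2/(1-B)$ is an antiderivative of $1/(2H)$. Therefore
$$
\int_0^\infty\frac{dq}{2H}=\frac{2\nu}{\gamma+\nu-1}-\frac2\gamma+\frac{2\nu}{1+\gamma-\nu}=\frac{2\nu}\gamma .
$$
Finally, $q_0/H(q_0)=2\nu$. If $\gamma\le1/\sqrt2$, then $q=\gamma/(1+\gamma)$ is at least $q_0$ and gives $q/H(q)=1/\gamma$. $\blacksquare$

**Choice of weights.** By continuity, fix $\tilde\gamma\in(\gamma,1)$ whose threshold still exceeds $h$, and put $\sigma=\gamma/\tilde\gamma<1$. For the rest of this subsection, $H$ and $c$ are computed at $\tilde\gamma$. The positive constants $\kappa,C$ depend only on the rule, $\gamma$ and $h$, and $\eta$ is small in terms of them.

We construct weights $\mathsf q_t$ in a fixed compact subset of $(0,\infty)$ such that, with $c_t=c(\mathsf q_t)$,
$$
(1-\tau_t)^2\mathsf q_{t+1}+\kappa\tau_t\le \mathsf q_t-\alpha_t\big(2H(\mathsf q_t)+\kappa\big),\qquad c_t\le c_{t+1}+C\alpha_t.\tag{6}
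$$

*Soft rule.* By Lemma 4, take a constant $\mathsf q_t=q$ with $q/h>H(q)$. The first inequality becomes $\tau_t(2-\tau_t)q-\kappa\tau_t\ge\alpha_t(2H(q)+\kappa)$. For small $\kappa$ and $\eta$ it holds at $\tau_t=\alpha_t/h$ and at $\tau_t=1$. By concavity it holds in between.

*Hard rule.* By Lemma 4, choose $0<q_-<q_+$ with $I=\int_{q_-}^{q_+}dq/(2H)>h$. Enlarge $q_+$ so that it maximizes $c$ on $[0,q_+]$. Let $Q$ solve $Q'=-2(I/h)H(Q)$ with $Q(0)=q_+$, so that $Q(h)=q_-$. Set $\mathsf q_t=Q(a_t)$, where $a_t<h$ is the step size accumulated since the last copy and before step $t$.

If $\tau_t=0$, then $\mathsf q_{t+1}=\mathsf q_t-2\alpha_t(I/h)H(\mathsf q_t)+O(\alpha_t^2)$, and (6) follows from $I/h>1$. If $\tau_t=1$, the first inequality holds for $\kappa\le q_-/2$, and the second holds because $\mathsf q_{t+1}=q_+$.

Now let $e_t=w_t-\theta_t$ and $x_t=\langle\phi_t,\theta_t\rangle$, and define
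$$E_t=\|w_t\|^2+\mathsf q_t\|e_t\|^2-2\alpha_t\sigma c_tx_t^2.$$

**Lemma 5.** *There are $\kappa',C'>0$ such that every solution of (2), with arbitrary features of norm at most one and arbitrary real rewards, satisfies*
$$E_{t+1}\le E_t-\kappa'\alpha_t(x_t^2+\|e_t\|^2)+C'\alpha_tr_t^2.$$

*Proof.* Drop the index $t$. Put
$$x'=\langle\phi_{t+1},\theta\rangle,\quad y=\langle\phi,e\rangle,\quad D=r+\gamma x'-x-y,\quad e^+=e+\alpha D\phi,$$
and $M^2=r^2+x^2+x'^2+\|e\|^2$. Then $e_{t+1}=(1-\tau)e^+$, and
$$
\|w_{t+1}\|^2+\mathsf q\|e^+\|^2\le\|w\|^2+\mathsf q\|e\|^2+2\alpha D\big(x+(1+\mathsf q)y\big)+C\alpha^2M^2 .
$$
Apply (5) at $\tilde\gamma$ to $(x,\sigma x',y)$. Then add the first inequality of (6) multiplied by $\|e^+\|^2$. Using $y^2\le\|e\|^2$ and $\|e^+\|^2\ge\|e\|^2-C\alpha M^2$, we obtain
$$
\begin{aligned}
\|w_{t+1}\|^2+\mathsf q_{t+1}\|e_{t+1}\|^2+\kappa\tau\|e^+\|^2\le{}&\|w\|^2+\mathsf q\|e\|^2-2\alpha cx^2-\kappa\alpha\|e\|^2\\
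&+2\alpha\sigma^2cx'^2+C\alpha|r|(|x|+\|e\|)+C\alpha^2M^2 .
\end{aligned}
$$
By (6) and $\eta$-regularity, the total coefficient of $x'^2$ is at most $2\alpha_{t+1}\sigma^{3/2}c_{t+1}$ for small $\eta$. Since $x'=x_{t+1}-\tau\langle\phi_{t+1},e^+\rangle$, we have $\sigma^{1/2}x'^2\le x_{t+1}^2+C\tau\|e^+\|^2$. The terms in $x'^2$ are therefore at most
$$2\alpha_{t+1}\sigma c_{t+1}x_{t+1}^2+\kappa\tau\|e^+\|^2 .$$
It follows that
$$
E_{t+1}\le E_t-2\alpha(1-\sigma)cx^2-\kappa\alpha\|e\|^2+C\alpha|r|(|x|+\|e\|)+C\alpha^2(r^2+x^2+\|e\|^2).
$$
As $c$ is bounded away from zero, Young's inequality completes the proof. $\blacksquare$

**Conclusion.** Take
$$X_t=[\,w_t,\ \sqrt{\mathsf q_t}\,e_t\,],\qquad v_t=\sqrt{2\sigma c_t}\,(1,-\mathsf q_t^{-1/2})^\top .$$
For a flat $V$, the pair $(P_Vw_t,P_V\theta_t)$ solves (2) with features $P_V\phi_t$ and rewards
$$
\tilde r_t=\mathbf 1[\phi_t\notin V]\big(r_t+\gamma\langle\phi_{t+1},\Pi_V\theta_t\rangle-\langle\phi_t,\Pi_Vw_t\rangle\big).
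$$
The indicator may be inserted because $P_V\phi_t=0$ when $\phi_t\in V$. The energy of this solution is exactly $E_t(V)$. Moreover,
$$
\tilde r_t^2\le C\,\mathbf 1[\phi_t\notin V](\rho^2+\|\Pi_VX_t\|^2),\qquad \|\phi_t^\top P_VX_t\|^2\le C\big(\langle\phi_t,P_V\theta_t\rangle^2+\|P_Ve_t\|^2\big).
$$
Thus Lemma 5 gives (3). Since $\|X_0\|=\|w_0\|$, Proposition 1 gives the bound on $w_t$. Each $\theta_t$ is a convex combination of $w_0,\dots,w_t$, so it obeys the same bound. $\blacksquare$

### B. Proof of Theorem 3

A cycle $(\phi_1,\dots,\phi_n)$ of vectors in the unit ball, with $\phi_{n+1}=\phi_1$, has mean update
$$(w,\theta)\mapsto\frac1n\sum_{j=1}^n\big(\gamma\langle\phi_{j+1},\theta\rangle-\langle\phi_j,w\rangle\big)\phi_j .$$
A *field* is a convex combination of such linear maps. Put $\bar\tau=0$ for the hard rule and $\bar\tau=1/h$ for the soft rule. We use two lemmas, proved in Sections VI-C and VI-D. The first gives a planar feedback law that increases the norm of the weights.

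**Lemma 6.** *Let $h>h^\star$. There are $\lambda>1$, a horizon $S$ (equal to $h$ for the hard rule), and planar fields $F_{s,\psi}$, indexed by $s\in[0,S]$ and unit vectors $\psi$, with the following properties. The fields are piecewise Lipschitz in $s$ and Lipschitz in $\psi$. Every solution of*
$$\dot w=F_{s,w/\|w\|}(w,\theta),\qquad\dot\theta=\bar\tau(w-\theta),\qquad\theta(0)=w(0)\ne0\tag{7}$$
*satisfies $\|w(s)\|\ge\|w(0)\|/2$ on $[0,S]$ and $\|w(S)\|=\lambda^2\|w(0)\|$.*

The second lemma implements feedback laws with an $\varepsilon$-greedy policy. Split the coordinates into two blocks $b=1,2$. Write $Y^b=(w^b,\theta^b)$, viewed as a step function of the time $s=\sum_{k<t}\alpha_k$. Fix the following data:

- a finite set $\mathcal P_b$ of *probes* in the unit ball of each block;
- a field $F_j$ on block 1 for each $j\in\mathcal P_1\times\mathcal P_2$;
- a field $G$ on block 2, and a number $\beta\in(0,1)$.

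**Lemma 7.** *For any $T,\delta>0$, there are a finite deterministic MDP with zero rewards and constants $\eta\le\delta$ and $C$ with the following property. For $\eta$-regular steps, the statement below holds surely if $\varepsilon=0$, and with probability at least $1-C\sum_t\alpha_t^2$ otherwise.*

*On every interval $[a,a']$ of length at most $T$ with no copy in $(a,a']$, the integrated forms of*
$$\dot w^1=(1-\beta)F_{j(s)}(Y^1),\qquad\dot w^2=\beta G(Y^2),\qquad\dot\theta^b=\bar\tau(w^b-\theta^b)\tag{8}$$
*hold with error at most $\delta\|Y^b(a)\|$ in block $b$. Here component $b$ of $j(s)$ maximizes the inner product with $w^b(s')$ over $\mathcal P_b$, for some $s'\in[a,s]$ with $s-s'\le\delta$. This holds for both SARSA and Q-learning.*

Block 1 will follow (7). Block 2 will be a clock from which the policy reads the phase $s$.

**Step 1: tolerance of block 1.** Write $(w,\theta)$ for block 1, started at any $w=\theta\ne0$. The right side of (7) is positively homogeneous, and it is Lipschitz on bounded sets away from $w=0$. By Grönwall's inequality there is $\delta_1>0$ such that
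$$\|w(s)\|>\|w(0)\|/4\ \text{ on }[0,S],\qquad\|w(S)\|\ge\lambda\|w(0)\|\tag{9}$$
whenever the initial gap $\|w(0)-\theta(0)\|$ and the integrated error in (7) are at most $\delta_1\|w(0)\|$. It is enough to have the error bound up to the first time that $\|w\|\le\|w(0)\|/4$.

Let $\mathcal P_1$ consist of $N$ equally spaced unit vectors. Each probe in $\mathcal P_2$ will carry a phase label. If $j$ consists of $\psi$ and a probe labelled $s$, set $F_j=F_{s,\psi}$. Up to the first time just mentioned, the selected $\psi$ is within $O(1/N+\delta)$ of $w/\|w\|$.

Suppose that the selected label is within $\xi$ of the true phase, modulo the period of the clock. The fields are bounded and piecewise Lipschitz in $s$, so the integrated error in (7) is
$$O(\beta+\xi+1/N+\delta)\|w(0)\|,$$
with a constant that depends only on the data of Lemma 6. Hence (9) holds once these four quantities are small and the initial gap is at most $\delta_1\|w(0)\|$. We choose $\beta$ first, then $N$, then $\delta$. Constants in $O_\beta(\cdot)$ may depend on $\beta$.

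**Step 2: the hard rule.** Let block 2 be $\mathbb R^3$, with basis $b_0,b_1,b_2$, online weights $z$ and target weights $\vartheta$. Take the cycle of length 16 formed by $(b_1,b_0,0,b_2,b_0,0)$, two copies of $(b_1,0)$, and three copies of $(b_2,0)$. Let $G$ be its field and put $\mu=\beta/16$. The clock equations in (8) are
$$\dot z_0=-2\mu z_0,\qquad\dot z_k=\mu\big(\gamma\vartheta_0-(2+k)z_k\big),\quad k=1,2.$$
At time $s$ after a copy, $\vartheta_0/z_0=e^{2\mu s}$. The ratios $\chi_k=z_k/z_0$ therefore satisfy $\dot\chi_k=\mu(\gamma e^{2\mu s}-k\chi_k)$. The solution with equal values at $0$ and $h$ is
$$
\chi_k^\star(s)=\frac{\gamma}{2+k}\Big(e^{2\mu s}+\frac{e^{2\mu h}-1}{1-e^{-k\mu h}}\,e^{-k\mu s}\Big).
$$

The planar curve $\chi^\star$ is injective on $[0,h)$. Otherwise, because $\chi^\star(0)=\chi^\star(h)$, four distinct times in $[0,h]$ would be mapped to at most two points, and hence into a line. The equation of that line would give a nontrivial combination of $1,e^{2\mu s},e^{-\mu s},e^{-2\mu s}$ with four zeros. By Rolle's theorem, such a combination has at most three.

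Start at $z=\vartheta=(1,\chi^\star(0))$ and take $T=h+1$. Each period has length in $[h,h+\eta)$. Over a period, the exact dynamics contract $\chi-\chi^\star$ by the factor $e^{-\mu h}$, and the error in (8) adds $O_\beta(\delta)$. By induction, $z_0$ stays positive and $\chi$ stays within $O_\beta(\delta)$ of $\chi^\star(s)$ in every period.

For $s\in\{0,h/N,\dots,h-h/N\}$, let the probe labelled $s$ be $(-\|\chi^\star(s)\|^2,\,2\chi^\star(s))$. Scale all these probes by one positive factor to put them in the unit ball. The inner product of this probe with $z$ is proportional to
$$z_0\big(\|\chi\|^2-\|\chi-\chi^\star(s)\|^2\big).$$
The greedy probe thus selects the grid point on the curve that is nearest to $\chi$. Since $\chi^\star$ is a continuous injection of the circle $\mathbb R/h\mathbb Z$, its inverse is uniformly continuous. Hence $\xi\to0$ as $N\to\infty$ and $\delta\to0$.

Each period starts with $\theta=w$, so (9) applies. Every period multiplies $\|w\|$ by at least $\lambda-O(\eta)>1$. This proves the theorem for the hard rule, with $d=5$.

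**Step 3: the soft rule.** Let block 2 be $\mathbb C$, started at $z=\vartheta=1$. Let $G$ be the field of the cycle $(1,-i,-1,i)$ and put $\mu=\beta/2$. Then $\dot z=\mu(i\gamma\vartheta-z)$, and $\chi=\vartheta/z$ satisfies
$$\dot\chi=(1-\chi)/h+\mu\chi(1-i\gamma\chi),\qquad\tfrac{d}{ds}\arg z=\mu\gamma\operatorname{Re}\chi .$$
If $12\mu h<1$ and $|\chi(0)-1|\le1/2$, then $|\chi(s)-1|\le e^{-s/h}|\chi(0)-1|+6\mu h$. Apply this on successive intervals of length $h$, each of which adds an error $O(\delta)$. For $\delta\le\mu$ and $\mu$ small, we get $|\chi-1|=O(\mu)$ at all times.

Define the phase as $\arg z/(\mu\gamma)$, with the argument lifted to $\mathbb R$. Its period is $L=2\pi/(\mu\gamma)$, and we take $T=2L$. The phase advances at rate $1+O(\mu)$, up to an additive error $O_\beta(\delta)$ per revolution. Let $\mathcal P_2$ be the $N$-th roots of unity, labelled by their phases in $[0,L)$. Set $F_{s,\psi}=0$ for $S<s<L$.

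A revolution begins when the phase first reaches a multiple of $L$. Call this time $0$, and suppose that $\|w(0)-\theta(0)\|\le\delta_1\|w(0)\|$. During the first $S+1$ units of time, the phase error is at most
$$\xi=O(\mu)+O_\beta(1/N+\delta),$$
so (9) holds.

After time $S$, the field on block 1 is zero except on two short intervals. One has length at most $\xi$ and follows $S$. The other has length $O_\beta(1/N+\delta)$ and ends the revolution. Hence $w$ moves by at most $\big(O(\mu)+O_\beta(1/N+\delta)\big)\|w(0)\|$ after time $S$. Meanwhile $\theta$ relaxes toward $w$, and the final gap is at most
$$\big(O(e^{-(L/2-S)/h})+O(\mu)+O_\beta(1/N+\delta)\big)\|w(0)\| .$$
For small $\beta$, then large $N$ and small $\delta$, the gap condition is restored and $\|w\|$ grows by at least $(1+\lambda)/2$. Induction over revolutions proves the theorem for the soft rule, with $d=4$. $\blacksquare$

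### C. Proof of Lemma 6

**A scalar problem.** For $m=\pm1$, consider piecewise Lipschitz functions $f_m(s)$ and weights $p_m(s)\ge0$ with $p_++p_-=1$. Let $y$ solve $\dot y=\sum_mp_mf_m-\bar\tau y$ with $y(0)=0$, and define
$$u_m=-\frac{f_m+\gamma my}{1-\gamma m},\qquad\Gamma=\int_0^S\sum_mp_mu_mf_m\,ds .$$
We first show that $\Gamma>0$ can be achieved.

*Hard rule.* Put $s_1=(1+\nu-\gamma)/\gamma$ and $s_2=h-s_1$. Use $p_-=1$ and $f_-=1$ on $[0,s_1]$. Afterwards use $p_+=1$ and $f_+=-\gamma s_1/(2+\gamma s_2)$. Integration gives
$$\Gamma=\frac{s_1}2\left[\frac{\gamma s_1-2}{1+\gamma}+\frac{\gamma^2s_1s_2}{(1-\gamma)(2+\gamma s_2)}\right].\tag{10}$$
At $h=h^\star$ we have $s_2=(\nu+\gamma-1)/\gamma>0$, and the bracket equals
$$-\frac{1+\gamma-\nu}{1+\gamma}+\frac{2\gamma}{1+\gamma+\nu}=0.$$
The bracket increases strictly with $s_2$, so $\Gamma>0$ for $h>h^\star$.

*Soft rule.* On $[0,1]$ use $p_-=1$ and $f_-=1+s/h$, so that $y(1)=1$. At $y=1$ we have $u_mf_m=g_m(f_m)$, where
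$$g_m(f)=-\frac{f(f+\gamma m)}{1-\gamma m}.$$
It suffices to find constants with $\sum p_mf_m=1/h$ and $\sum p_mg_m(f_m)>0$. These hold $y$ at $1$, and then $\Gamma>0$ for large $S$.

If $\gamma\le1/\sqrt2$, take $p_-=1$ and $f_-=1/h<\gamma$. Otherwise put
$$p_m=\tfrac12(1-m\nu/\gamma),\qquad f_m^\circ=\frac{1-\nu-\gamma m}{2\nu}.$$
Substitution gives
$$\sum_m p_mf_m^\circ=\frac1{2\nu},\qquad g_m(f_m^\circ)=\frac{1-\nu}{\nu}\Big(\frac1{2\nu}-f_m^\circ\Big).$$
Thus $\sum p_mg_m(f_m^\circ)=0$. Take $f_m=(2\nu/h)f_m^\circ$. Each $g_m$ is strictly concave and vanishes at zero, and $2\nu/h<1$. Hence $\sum p_mg_m(f_m)>0$.

**Passing to the plane.** For small $\omega>0$, let $a_m=\omega u_m+i\sqrt{1-\omega^2u_m^2}$. Let $F_{s,\psi}$ be the mixture, with weights $p_m(s)$, of the fields of the two cycles $(\psi a_m,\,m\psi a_m)$. Along (7), put
$$\zeta=\frac{w-\theta}{\omega w},\qquad\tilde f_m=-(1-\gamma m)u_m-\gamma m\langle a_m,\zeta\rangle .$$
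For $\psi=w/\|w\|$ we have $\langle\psi a_m,w\rangle=\omega u_m\|w\|$ and $\langle\psi a_m,w-\theta\rangle=\omega\|w\|\langle a_m,\zeta\rangle$. Therefore
$$
\frac{\dot w}{w}=\omega\sum_mp_ma_m\tilde f_m,\qquad\dot\zeta=(1-\omega\zeta)\sum_mp_ma_m\tilde f_m-\bar\tau\zeta,\qquad\zeta(0)=0.
$$
The equation for $\zeta$ does not involve $w$ and is smooth in $(\zeta,\omega)$. At $\omega=0$ its solution is $\zeta=iy$, with $\tilde f_m=f_m$. Hence $\tilde f_m=f_m+O(\omega)$ uniformly on $[0,S]$.

Taking real parts in the first equation gives $\frac d{ds}\log\|w\|=\omega^2\sum p_mu_m\tilde f_m$. Consequently
$$\log\frac{\|w(S)\|}{\|w(0)\|}=\omega^2\big(\Gamma+O(\omega)\big),$$
independently of $w(0)$, and $\log(\|w(s)\|/\|w(0)\|)=O(\omega^2)$ throughout. Any sufficiently small $\omega$ proves the lemma. $\blacksquare$

### D. Proof of Lemma 7

**The MDP.** The process repeats rounds of $n$ steps. A round opens with one *poll* for each block. A poll consists of $M$ consecutive states. In each of them the actions are the probes of that block, and the feature of an action is the probe itself. The state records the actions taken so far in the round. The most frequent action in each poll determines $j$.

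The round then traverses the cycles of $G$ and of $F_j$. Each cycle is repeated in proportion to its weight, so that $G$ and $F_j$ fill $\beta n$ and $(1-\beta)n$ steps. These proportions hold up to a number of steps that does not depend on $n$. States with zero feature begin the round, separate its parts, and pad it to length $n$. Every state outside the polls has one action.

Because of the separators, each step changes at most one block of $w$, and it changes block $b$ by at most $2\alpha_t\|Y^b\|$. Hence $\|Y^b(s)\|\le C_T\|Y^b(a)\|$ on $[a,a']$, where $C_T$ depends only on $T$ and $h$. The Q-learning update differs from the SARSA update only inside the polls, where we use only this bound on its size.

**Reliability of the polls.** Fix $\delta'>0$ and consider a poll with $N'$ probes. Call it *good* if both of the following hold:

- more than $(1-\varepsilon)M/2$ of its choices are non-exploratory;
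- each probe's number of exploratory selections is within $(1-\varepsilon)M/(4N')$ of $\varepsilon M/N'$.

In a good poll, some probe receives more than $(1-\varepsilon)M/(2N')$ non-exploratory selections. It beats every probe that receives none. The winner was therefore greedy at some moment of the poll.

Goodness depends only on the exploration draws. Rounds with a bad poll thus occur independently. By the law of large numbers, their probability is at most $\delta'$ for large $M$. It is zero if $\varepsilon=0$.

Let $d_k$ be the sum of the step sizes in round $k$, and let $I_k$ indicate that this round has a bad poll. Then $\sum_kd_k^2\le n\sum_t\alpha_t^2$. By Kolmogorov's maximal inequality,
$$\sup_K\Big|\sum_{k\le K}d_k(I_k-\mathbb EI_k)\Big|\le\delta'$$
except with probability at most $n\sum_t\alpha_t^2/\delta'^2$. On this event, the bad rounds contained in any interval of length $T$ last at most $(T+2)\delta'$ in total.

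**Averaging.** Consider a good round contained in $[a,a']$. After its polls, let $j(s)$ be their outcome. At all other times, let $j(s)$ be greedy for the current weights. If $n\eta\le\delta$, then $j(s)$ has the stated property.

Within such a round, the step sizes vary by a relative amount $O(n\eta)$, and $Y^b$ varies by $O(n\eta)\|Y^b(a)\|$. Only boundedly many steps, independently of $n$, deviate from the prescribed cycles and proportions. The increment over the round therefore differs from the integral of (8) by at most
$$d_k\big(C_M/n+O(n\eta)\big)\|Y^b(a)\|,$$
where $C_M$ does not depend on $n$ or $\eta$.

The bad rounds and the at most two incomplete rounds add an error $O\big((T+2)\delta'+n\eta\big)\|Y^b(a)\|$. The equation for $\theta^b$ is exact between copies under the hard rule. Under the soft rule its error is $O(\eta)\|Y^b(a)\|$. Choosing $\delta'$, $M$, $n$ and $\eta$ in this order makes the total error at most $\delta\|Y^b(a)\|$. $\blacksquare$
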